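# Uniqueness of the Steady Flow Does Not Justify Stationary Shape Design for the Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-averaged shape design problems for planar Navier–Stokes flow are known to converge to the stationary design problem under a smallness condition on the force, which is introduced to make the steady flow unique. We show that uniqueness itself is not sufficient. In a disc with a small concentric hole, we construct a smooth static force for which every admissible shape carries exactly one steady flow. Yet for a fluid initially at rest and a suitable target, the dynamic optimal value stays a fixed amount below the stationary one. The stationary problem is solved only by the smallest admissible shape, where the steady flow attracts all solutions, while almost optimal shapes for long horizons nearly fill the largest one. With a larger observation region and another target, the gap has the opposite sign. The force drives a weak swirl around the hole. Among small perturbations of such forces, we find the threshold for the known convergence estimate, sharp in the limit of a small hole.

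**Key words.** Navier–Stokes equations, shape design, long-time behaviour, uniqueness, counterexample

**AMS subject classifications.** 49Q10, 35Q30, 35B35, 76D55

## 1. Introduction

A shape meant to guide a viscous flow for a long time is usually computed from the stationary equations, which are much cheaper to solve than the evolution. This practice presumes that the dynamic design problem approaches the stationary one as the horizon $T$ grows. For optimal control on a fixed domain, such statements are known as turnpike properties; see S. Zamorano [14] for the planar Navier–Stokes equations.

In optimal design, G. Allaire et al. [1] justified the limit for two-phase heat conduction. E. Trélat et al. [12] optimized the domain of a heat equation and bounded the difference of the optimal values by $O(T^{-1/2})$. For the Navier–Stokes equations, J. S. H. Simon [10] obtained the bound $c(T^{-1}+T^{-1/2})$ and deduced that limits of dynamic optimal shapes solve the stationary problem. M. Hinze et al. [6] recently proved the corresponding results for a phase-field formulation.

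Both [10] and [6] assume that the force is small in $L^2$, and both introduce this hypothesis to obtain a unique steady flow. The hypothesis also makes that flow energy stable in the sense of J. Serrin [9]. The natural improvement would be to assume only what is needed to define the stationary objective, namely that each admissible shape has exactly one steady flow.

In this note we show that this improvement is false, both for optimal values and for optimal shapes. Our design region is a disc with a small hole, and the admissible shapes are unrestricted in eight ninths of the disc. The fluid starts from rest, and all steady flows can be made arbitrarily small in $L^2$. The steady flow in the stationary optimal shape is globally exponentially stable, so a stability check of the computed design would not reveal the failure.

The main difficulty is to destabilize a flow while excluding a second steady solution, of any size, in every admissible shape. The classical instability of Kolmogorov flow creates new steady solutions, as V. I. Yudovich [13] showed. A Hopf bifurcation, such as the one proved with computer assistance by G. Arioli and H. Koch [2] for Navier boundary conditions, does not exclude distant ones. We know of no earlier no-slip example in which both uniqueness and sustained motion are proved.

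The construction starts from the weak vortex $\alpha x^\perp/|x|^2$. Outside a disc, Y. Maekawa [8] proved its stability, J. Guillod [4] observed that the Hardy-type inequality needed for the energy method fails for it, and M. Higaki [5] discusses a near-resonance in its resolvent. We turn this near-resonance into an instability by modifying the profile slightly. We then control the flow with a Chetaev function [7] and a non-quadratic correction of the energy. Corrections of this kind were used for global stability by F. Fuentes et al. [3].

Section 2 sets up the problems and our goal. Section 3 studies the linearization around a swirl. Uniqueness of steady states is proved in Section 4, and persistence of motion in Section 5. Section 6 contains the results on shape design, and the last section lists what remains open.

## 2. Shape Design Problems

Given bounded domains $\omega\subsetneq\mathcal D\subset\mathbb R^2$, we use the admissible class of [10],
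$$\mathcal O_\omega=\{\Omega:\ \omega\subset\Omega\subset\mathcal D,\ \Omega\text{ open, connected and of class }C^{1,1}\}.$$
For a static force $f\in L^2(\mathcal D;\mathbb R^2)$, the state equations in $\Omega\in\mathcal O_\omega$ are
$$\partial_tu-\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \nabla\cdot u=0,\quad u|_{\partial\Omega}=0,\quad u(0)=u_0,\tag{2.1}$$
$$-\Delta v+(v\cdot\nabla)v+\nabla p=f,\quad \nabla\cdot v=0,\quad v|_{\partial\Omega}=0.\tag{2.2}$$
We have set the viscosity $\nu$ and the convection constant $\gamma$ of [10] equal to one. All other positive values follow by passing to $(\nu/\gamma)u(x,\nu t)$.

For a target $u_D\in H^1(\omega;\mathbb R^2)$, the objectives are
$$J_T(\Omega)=\frac1T\int_0^T\|u(t)-u_D\|_{H^1(\omega)}^2\,dt,\qquad J_s(\Omega)=\|v-u_D\|^2_{H^1(\omega)}.$$
We write $J_T^*$ and $J_s^*$ for their infima over $\mathcal O_\omega$, and we do not assume that these are attained. Under the condition
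$$\sqrt2\,\tilde c^{\,2}\|f\|_{L^2(\mathcal D)}<1,\tag{2.3}$$
where $\tilde c$ is the Poincaré constant, [10] proves
$$|J_T^*-J_s^*|\le c\left(\frac1T+\frac1{\sqrt T}\right).\tag{2.4}$$

From now on, for a small $\rho>0$,
$$\omega_r=\{\rho<|x|<r\},\qquad \mathcal D=\omega_1,\qquad \omega=\omega_{1/3},\qquad L=\log(1/\rho).$$
For real $\alpha\in C_c^\infty(-L,-\log3)$ and $h\in L^2(\mathcal D;\mathbb R^2)$, we consider the swirl and the force
$$U_\alpha(x)=\alpha(\log|x|)\frac{x^\perp}{|x|^2},\qquad f=-\Delta U_\alpha+h.\tag{2.5}$$

Our goal is to choose $\rho$, $\alpha$ and a small $h$ so that (2.2) has exactly one solution in every $\Omega\in\mathcal O_\omega$, while for $u_0=0$, a suitable target and some $\eta>0$,
$$J_T^*\le J_s^*-2\eta\qquad\text{for all }T>0.\tag{2.6}$$
For the same $f$ and $u_0$, a larger observation region and another target will give
$$J_s^*=0,\qquad J_T^*\ge\eta\qquad\text{for all }T>0.\tag{2.7}$$

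**Remark 2.1.** Our force violates (2.3), so there is no conflict with [10]. Theorem 6.4 shows that (2.4) does extend beyond (2.3). For small $\rho$ and $h$, the threshold is $L\|\alpha\|_\infty=4\pi$.

## 3. Linearization around a swirl

Let $V(\Omega)$ be the space of divergence-free fields in $H_0^1(\Omega;\mathbb R^2)$, and let $H(\Omega)$ be its closure in $L^2$. Fields are extended by zero to the unit disc, so that $V(\omega)\subset V(\Omega)\subset V:=V(\mathcal D)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$ on that disc, and put
$$b(u,v,w)=((u\cdot\nabla)v,w),\qquad a_v(w,\varphi)=(\nabla w,\nabla\varphi)+b(v,w,\varphi)+b(w,v,\varphi).$$
On $V$, the form $b$ is antisymmetric in its last two arguments, and $\|w\|\le\|\nabla w\|$. The embedding $W_0^{1,3/2}\subset L^6$ gives
$$|b(u,v,w)|\le C\|\nabla u\|_{L^{3/2}}\|\nabla v\|_{L^{3/2}}\|\nabla w\|_{L^{3/2}}.\tag{3.1}$$

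We use two classical facts [11, Chapters II and III]. Problem (2.2) has at least one weak solution $v\in V(\Omega)$. For $u_0\in H(\Omega)$, problem (2.1) has a unique global weak solution $u$, which satisfies the energy equality and has $\partial_tu\in L^2(0,T;V(\Omega)^*)$ for every $T$. Hence $w=u-v$ satisfies
$$\frac d{dt}(w,\varphi)+a_v(w,\varphi)+b(w,w,\varphi)=0\quad(\varphi\in V(\Omega)),\qquad \frac12\frac d{dt}\|w\|^2+a_v(w,w)=0.\tag{3.2}$$

Identify $\mathbb R^2$ with $\mathbb C$, and write $x=e^{s+i\theta}$ with $s\in I=(-L,0)$. Integrals in $s$ are over $I$ unless stated otherwise. For $w=\sum_k\hat w_k(s)e^{ik\theta}\in V$, let $\mathsf Mw=\hat w_0$ be the circular mean. Define
$$X=\Big\{A\in H_0^1(I;\mathbb C):\int e^{2s}A\,ds=0\Big\},$$
and, for $A\in X$,
$$\mathsf EA=A+Be^{2i\theta},\qquad B(s)=-\int_{-L}^se^{2(t-s)}\,\overline{A'(t)}\,dt .$$

**Lemma 3.1.** *The real-linear maps $\mathsf M:V\to X$ and $\mathsf E:X\to V$ are well defined. For $A\in X$, $\varphi\in V$ and $P=\mathsf M\varphi$,*
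$$(\nabla\mathsf EA,\nabla\varphi)=4\pi\operatorname{Re}\int A'\bar P',\qquad(\mathsf EA,\varphi)=4\pi\operatorname{Re}\int e^{2s}A\bar P.$$
*In particular, $4\pi\int|P'|^2\le\|\nabla\varphi\|^2$ and $4\pi\int e^{2s}|P|^2\le\|\varphi\|^2$. If $A=0$ for $s\ge\log r$, then $\mathsf EA\in V(\omega_r)$.*

*Proof.* We have
$$\nabla\cdot w+i\operatorname{curl}w=e^{-s}\sum_k(\hat w_k'+k\hat w_k)e^{i(k-1)\theta}.$$
Thus incompressibility couples the modes $0$ and $2$ only to each other, through
$$\hat w_2'+2\hat w_2=-\overline{\hat w_0'}.\tag{3.3}$$
For $\hat w_0=A$, the solution vanishing at $-L$ is $B$, and $B(0)=0$ exactly when $\int e^{2s}A=0$. This proves the first and last assertions.

The field $\varphi-\mathsf{EM}\varphi$ has no modes $0$ and $2$. By polarization, it therefore suffices to prove the identities for $\varphi=\mathsf EA$. The first follows from
$$\int(|B'|^2+4|B|^2)=\int|B'+2B|^2=\int|A'|^2,$$
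and the second from $2e^{2s}(|A|^2-|B|^2)=(e^{2s}|\bar A+B|^2)'$. ∎

**Lemma 3.2.** *For $w,\varphi\in V$, with $A=\mathsf Mw$ and $P=\mathsf M\varphi$,*
$$\Big|b(U_\alpha,w,\varphi)+b(w,U_\alpha,\varphi)+2\pi\int\alpha\operatorname{Im}(\bar AP')\Big|\le2\|\alpha\|_\infty\|\nabla w\|\|\nabla\varphi\|.$$

*Proof.* Wirtinger's inequality on circles bounds each of
$$b(U_\alpha,w,\varphi)=\iint\alpha\,\partial_\theta w\cdot(\varphi-P)\,ds\,d\theta\qquad\text{and}\qquad b(w-A,\varphi,U_\alpha)$$
by $\|\alpha\|_\infty\|\nabla w\|\|\nabla\varphi\|$. Since $b(w,U_\alpha,\varphi)=-b(w,\varphi,U_\alpha)$, it remains to compute $b(A,\varphi,U_\alpha)$. By (3.3), the coefficient of $e^{i\theta}$ in $(A\cdot\nabla)\varphi=A\partial_z\varphi+\bar A\partial_{\bar z}\varphi$ is
$$\tfrac12e^{-s}(\bar AP'-A\bar P')=ie^{-s}\operatorname{Im}(\bar AP').$$
As $U_\alpha=i\alpha e^{-s+i\theta}$, we get $b(A,\varphi,U_\alpha)=2\pi\int\alpha\operatorname{Im}(\bar AP')$. ∎

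We now tie the parameters to one small number $\beta>0$:
$$L=\beta^{-8},\qquad\kappa=\frac{2\pi}L,\qquad\mu=\frac45\beta^2-i\beta.$$
All statements are for sufficiently small $\beta$. The positive constants $c,C$, and those implied by $O(\cdot)$, are independent of $\beta$, of the shape and of time.

The constant profile $\alpha=2\kappa$ suggests the form
$$q(w,\varphi)=(\nabla w,\nabla\varphi)-4\pi\kappa\int\operatorname{Im}\big(\overline{\mathsf Mw}\,(\mathsf M\varphi)'\big).$$
It is symmetric by integration by parts, and $|q(w,\varphi)|\le C\|\nabla w\|\|\nabla\varphi\|$ by the Poincaré inequality on $I$. Moreover,
$$q(\mathsf EA,\varphi)=4\pi\operatorname{Re}\int(A'-i\kappa A)\overline{(\mathsf M\varphi)'}.\tag{3.4}$$

To describe the approximate kernel of $q$, we need a way of correcting a profile so that it lies in $X$. Fix a real $\chi_0\in C_c^\infty(-3,-2)$ with $\int e^{2s}\chi_0=1$. If $A\in H^1(I)$ satisfies $A(0)=0$, $A(-L)=O(1)$ and $\int e^{2s}A=O(1/L)$, let
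$$A^\sharp=A+A(-L)\frac{\min(s+2,0)}{L-2}-c_A\chi_0,$$
where $c_A=O(1/L)$ is chosen so that $A^\sharp\in X$. Then $A^\sharp=A$ on $[-2,0]$ and $|(A^\sharp-A)'|\le C/L$.

Let $g(s)=e^{2s}-1-s$ for $s\le0$, and $g(s)=0$ for $s>0$. Direct integration gives
$$\int_{-\infty}^0e^{2s}g=0,\qquad\int_{-\infty}^0e^{2s}g^2=\frac1{24}.\tag{3.5}$$
For $F\in\mathbb C$, define
$$A_L=\Big(e^{2s}-1+\frac{1-e^{i\kappa s}}{i\kappa}\Big)^{\sharp},\qquad\Phi_F=\mathsf E(FA_L),\qquad G_F=Fg+\tfrac12\bar F(1-e^{2s})e^{2i\theta}.$$
The field $G_F$ is the Stokes flow in the unit disc driven by a point force at its centre. The rotation $w\mapsto e^{i\phi}w(e^{-i\phi}\cdot)$ replaces $F$ by $e^{i\phi}F$ in both $\Phi_F$ and $G_F$. Finally, let
$$Y=\Big\{y\in V:\int(\mathsf My)'e^{-i\kappa s}ds=0\Big\}.$$

**Lemma 3.3.** *On $Y$ we have $q(y,y)\ge\frac12\|\nabla y\|^2$. Every $w\in V$ has a unique decomposition $w=\Phi_F+y$ with $F\in\mathbb C$ and $y\in Y$. Setting*
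$$d=\big(q(y,y)/4\pi\big)^{1/2},\qquad[w]=|F|+d,$$
*we have, for all $\varphi\in V$,*
$$\|w\|+\|\nabla w\|_{L^{3/2}}\le C[w],\qquad c[w]\le\|\nabla w\|\le CL^{1/2}[w],\tag{3.6}$$
$$|q(\Phi_F,\varphi)|\le CL^{-1/2}|F|\,\|\nabla\varphi\|,\tag{3.7}$$
$$\|w-G_F\|\le C(d+|F|/L).\tag{3.8}$$

*Proof.* Expanding $(\mathsf Mw)'=\sum_{n\ne0}a_ne^{in\kappa s}$ gives
$$q(w,w)=\|\nabla w\|^2-4\pi L\sum_{n\neq0}\frac{|a_n|^2}n,\qquad4\pi L\sum_{n\neq0}|a_n|^2\le\|\nabla w\|^2.$$
On $Y$ we have $a_1=0$, which proves the first claim.

Uniformly on $I$,
$$A_L'=2e^{2s}-e^{i\kappa s}+O(1/L),\qquad A_L'-i\kappa A_L=g'+O(1/L).\tag{3.9}$$
Hence $\int A_L'e^{-i\kappa s}=-L+O(1)$. This gives the decomposition, with $|F|\le CL^{-1/2}\|\nabla w\|$. Since $A_L'$ is bounded, $|\nabla\Phi_F|\le C|F|/|x|$. Therefore $\|\nabla\Phi_F\|\le CL^{1/2}|F|$ and $\|\nabla\Phi_F\|_{L^{3/2}}\le C|F|$, and (3.6) follows.

For $P\in X$ we have $\int g'\bar P'=-4\int e^{2s}\bar P=0$, so (3.4) and (3.9) give (3.7). Lastly, $|A_L'-g'|\le C(1+|s|)/L$. The definition of $\mathsf E$ then gives
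$$|\Phi_F-G_F|\le C|F|\big((1+s^2)/L+e^{-2(s+L)}\big)\quad\text{in }\mathcal D.$$
In the hole, $|G_F|\le C|F||s|$. Thus $\|\Phi_F-G_F\|\le C|F|/L$, which proves (3.8). ∎

From now on $F$, $y$ and $d$ always refer to this decomposition of $w$. The next lemma contains what we need about the nonlinear term.

**Lemma 3.4.** (i) *For $w\in V$ and $A\in X$, $|b(w,w,\mathsf EA)|\le Cd\,[w]\,[\mathsf EA]$.*

(ii) *There are smooth fields $Z_k\in V(\omega)$, real-linear in $k\in\mathbb C$ and independent of $\beta$, such that $(\Phi_F,Z_k)=0$ and*
$$b(w,w,Z_{k^2})\ge|k|^4-C|k|^2\,\|w-G_k\|\,(|k|+\|w\|)\qquad(w\in V).$$

*Proof.* Fields in the range of $\mathsf E$ are even in $x$, so $b(\Phi_F,\Phi_F,\mathsf EA)=0$. Part (i) now follows from (3.1) and (3.6).

A stream function of $G_1$ is $\psi(r)\sin\theta$, where $\psi=\frac12(r^3-r)-r\log r$. Its Laplacian is $\zeta(r)\sin\theta$, where $\zeta=4r-2/r$. Up to sign, the curl of $(G_1\cdot\nabla)G_1$ is therefore
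$$\frac1{2r}(\psi\zeta'-\psi'\zeta)\sin2\theta.$$
This does not vanish identically for $\frac16<r<\frac13$, since $\psi/\zeta$ is not constant there. Hence we can choose a real $z\in C_c^\infty(\frac16,\frac13)$ such that
$$Z_k=\nabla^\perp\big(z(r)\operatorname{Im}(\bar ke^{2i\theta})\big)$$
satisfies $b(G_1,G_1,Z_1)=1$. By rotation and homogeneity, $b(G_k,G_k,Z_{k^2})=|k|^4$. The inequality follows because $b(w,w,Z_k)=-b(w,Z_k,w)$ is a quadratic form on $L^2$ of norm at most $C|k|$. Finally, $Z_k$ is odd in $x$, so it is orthogonal to $\Phi_F$. ∎

We now adjust the swirl so that the linearization acts on $F$ as multiplication by $-\mu$.

**Proposition 3.5.** *There is $\alpha\in C_c^\infty(-L,-2)$, with $\|\alpha\|_\infty\le4\pi/L+C/L^2$ and $\|\alpha'\|_\infty\le C$, having the following property. If $v\in V$ and*
$$\|\nabla(v-U_\alpha)\|\le2\beta^3,\tag{3.10}$$
*then for all $w=\Phi_F+y$ and $\tilde w=\Phi_{\tilde F}+\tilde y$ in $V$,*
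$$a_v(w,\tilde w)=q(y,\tilde y)-4\pi\operatorname{Re}\big(\mu F\overline{\tilde F}\big)+O(\beta^3[w][\tilde w]).\tag{3.11}$$
*In particular,*
$$|a_v(w,\tilde w)|\le C(d+\beta|F|)[\tilde w].\tag{3.12}$$

*Proof.* Take $\chi\in C_c^\infty(-L,-2)$ with $0\le\chi\le1$, $|\chi'|\le C$ and $\chi=1$ on $[1-L,-3]$. For $\tau\in\mathbb R^2$, put
$$\alpha=\chi\cdot\big(2\kappa+L^{-2}(\tau_1+\tau_2s/L)\big).$$
Suppose first that $\tau=O(1)$, and let $A=\mathsf Mw$. On the two end intervals, $|\alpha-2\kappa|\le C/L$ and $|A|\le C\|A'\|_{L^2}$. Elsewhere $|\alpha-2\kappa|\le C/L^2$, and we can use $\|A\|_{L^2}\le L\|A'\|_{L^2}$. Lemma 3.2 gives
$$|a_{U_\alpha}(w,\tilde w)-q(w,\tilde w)|\le CL^{-1}\|\nabla w\|\|\nabla\tilde w\|.$$
By (3.6) and (3.7),
$$a_{U_\alpha}(w,\tilde w)=q(y,\tilde y)+a_{U_\alpha}(\Phi_F,\Phi_{\tilde F})+O(L^{-1/2}[w][\tilde w]),$$
and the middle term on the right is $O(|F||\tilde F|)$.

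By rotation invariance, this term equals $4\pi\operatorname{Re}\big(m(\tau)F\overline{\tilde F}\big)$ for some $m(\tau)\in\mathbb C$. The map $m$ is real-affine on $\mathbb R^2$, and $m(0)=O(1)$. From (3.9) and $|A_L|\le C|s|$, we obtain
$$A_L\overline{A_L'}=\frac{1-e^{-i\kappa s}}{i\kappa}+O(1).$$
Applying Lemma 3.2 to the part of $\alpha$ that is linear in $\tau$, we find
$$\begin{aligned}m(\tau)-m(0)&=-\frac i{2L^2}\int\chi\,(\tau_1+\tau_2s/L)A_L\overline{A_L'}\,ds+O(|\tau|/L)\\&=-\frac1{4\pi}\int_{-1}^0(\tau_1+\tau_2t)(1-e^{-2\pi it})\,dt+O(|\tau|/L)\\&=-\frac1{4\pi}\Big(\tau_1-\Big(\frac12+\frac i{2\pi}\Big)\tau_2\Big)+O(|\tau|/L).\end{aligned}$$
The linear part of $m$ thus has a uniformly bounded inverse, and some $\tau=O(1)$ solves $m(\tau)=-\mu$ exactly. Since $L^{-1/2}=\beta^4$, this proves (3.11) for $v=U_\alpha$. The general case follows from (3.1), (3.6) and (3.10). ∎

We fix this $\alpha$ and write $U=U_\alpha$. The last lemma of the section provides test fields.

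**Lemma 3.6.** *Let $P\ne0$ be a fixed real Lipschitz function on $(-\infty,0]$ with $P(0)=0$, $|P'|\le Ce^s$ and $\int_{-\infty}^0e^{2s}P=0$. Put $j_P(w)=\int(\mathsf My)'P'$. For $v$ satisfying (3.10) and $k\in\mathbb C$, we have $[\mathsf E(kP^\sharp)]\le C|k|$ and*
$$a_v(w,\mathsf E(kP^\sharp))=4\pi\operatorname{Re}\big(\bar k\,j_P(w)\big)+O(\beta^3|k|[w]),$$
$$|j_P(w)|\le\big(\|P'\|_{L^2(-\infty,0)}+C\beta^4\big)\,d.$$

*Proof.* Let $|k|=1$, and write $\mathsf E(kP^\sharp)=\Phi_{\tilde F}+\tilde y$. Since $\int|(P^\sharp)'|\le C$, we have $\tilde F=O(1/L)$, and so $\|\nabla\Phi_{\tilde F}\|=O(\beta^4)$. Both $(P^\sharp)'-P'$ and $\kappa P^\sharp$ are $O(\beta^4)$ in $L^2(I)$. Hence $\|\nabla\tilde y\|\le C$, and (3.4) gives
$$q(\tilde y,\varphi)=4\pi\operatorname{Re}\Big(\bar k\int(\mathsf M\varphi)'P'\Big)+O(\beta^4\|\nabla\varphi\|).$$
Taking $\varphi=y$ and using (3.11) proves the first formula. Taking $\varphi=\tilde y$ gives $q(\tilde y,\tilde y)=4\pi\|P'\|_{L^2}^2+O(\beta^4)$. The bound on $j_P$ follows from the Cauchy–Schwarz inequality for $q$ on $Y$, after maximizing over $k$. ∎

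## 4. Existence and uniqueness of state solutions

By (3.11), the quadratic form $a_v(w,w)$ takes negative values on $V$. The key observation is that it is positive on every nonzero field that solves the steady perturbation equation inside $\omega$, whatever that field does outside.

**Proposition 4.1.** *Let $\varepsilon\in(0,1)$, and let $\beta$ be small in terms of $\varepsilon$. There is $c_0=c_0(\beta)>0$ such that, for every $v$ satisfying (3.10),*
$$a_v(w,w)\ge c_0\|\nabla w\|^2\tag{4.1}$$
*in each of the following cases:*

(i) *$w\in V$ and $a_v(w,\varphi)+b(w,w,\varphi)=0$ for all $\varphi\in V(\omega)$;*

(ii) *$w\in V(\Omega)$, where $\Omega\in\mathcal O_\omega$ and $|\mathcal D\setminus\Omega|\ge\varepsilon$.*

*Proof.* By (3.11),
$$\tfrac1{4\pi}a_v(w,w)\ge d^2-\tfrac45\beta^2|F|^2-C\beta^3[w]^2.$$
If $d^2\ge\frac9{10}\beta^2|F|^2$, the right-hand side is at least $c\beta^2[w]^2$, and (3.6) gives (4.1) with $c_0=c\beta^2/L$. It remains to exclude, in both cases, the inequality
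$$d^2<\tfrac9{10}\beta^2|F|^2.\tag{4.2}$$
Assume it holds. Then $F\ne0$, $[w]\le2|F|$, and $\|w-G_F\|\le C\beta|F|$ by (3.8).

(i) Testing with $Z_{F^2}$, and using Lemma 3.4(ii) and (3.12), gives $(1-C\beta)|F|^4\le C\beta|F|^3$. Thus $|F|\le C\beta$.

Next let $\ell=\log3$ and $P_1(s)=g(s+\ell)-g(s)$. This profile satisfies the hypotheses of Lemma 3.6, and
$$\int_{-\infty}^0|P_1'|^2=\int_{-\infty}^{-\ell}(16e^{2s})^2\,ds+\int_{-\ell}^0(1-2e^{2s})^2\,ds=\log3.$$
Let $\chi_1$ be a fixed smooth cutoff, equal to $1$ on $[-2,0]$ and to $0$ for $s\le-3$. Put $R=(\chi_1(A_L-g))^\sharp$, so that $\|R'\|_{L^2}\le C/L$. The profile $A_L+P_1^\sharp-R$ vanishes on $[-\ell,0]$. Therefore
$$\varphi_k=\Phi_k+\mathsf E(kP_1^\sharp)-\mathsf E(kR)\in V(\omega).$$
For $|k|=1$, (3.11) and Lemmas 3.6 and 3.4(i) give
$$a_v(w,\varphi_k)=4\pi\operatorname{Re}\big(\bar k(j_{P_1}(w)-\mu F)\big)+O(\beta^3|F|),\qquad|b(w,w,\varphi_k)|\le Cd|F|\le C\beta^2|F|.$$
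The sum of these two terms vanishes for every such $k$. By (4.2),
$$\beta|F|\le|\mu F|\le\big(\sqrt{\log3}+C\beta^4\big)d+C\beta^2|F|\le\Big(\sqrt{\tfrac9{10}\log3}+C\beta\Big)\beta|F|.$$
This is impossible for small $\beta$, since $\log3<1.1<10/9$.

(ii) The field $G_1$ is nonzero almost everywhere, and $G_F/|F|$ is a rotation of it. Hence there is $c_\varepsilon>0$ such that $\|G_F\|_{L^2(S)}\ge c_\varepsilon|F|$ for every subset $S$ of the disc with $|S|\ge\varepsilon$. As $w=0$ on $\mathcal D\setminus\Omega$, we obtain $c_\varepsilon|F|\le\|w-G_F\|\le C\beta|F|$. This is again impossible for small $\beta$. ∎

To define the force, we add two small fields to $U$. The first breaks the rotational symmetry, so that the instability is excited from rest. Fix a real $A_1\in C_c^\infty(-3,-2)$ with
$$\int e^{2s}A_1=0,\qquad\int e^{2s}gA_1\ne0,$$
normalized so that $K_1=\mathsf EA_1$ has $\|\nabla K_1\|=1$. The second makes the steady flow depend on the shape:
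$$K_2=\chi_2(|x|)\Big(\frac1{9|x|^2}-1\Big)x^\perp\ \text{ in }\omega,\qquad K_2=0\ \text{ elsewhere}.$$
Here $\chi_2$ is smooth, vanishes for $|x|\le\frac16$, and equals $1$ for $|x|\ge\frac14$. The support of $K_2$ is disjoint from those of $U$ and $K_1$.

For $\delta>0$, set $v_*=U+\beta^3K_1+\delta K_2\in V(\omega)$. Let $f=-\Delta U+h$, where $h=0$ outside $\omega$ and
$$h=\beta^3\big(-\Delta K_1+(U\cdot\nabla)K_1+(K_1\cdot\nabla)U\big)+\beta^6(K_1\cdot\nabla)K_1-\delta\Delta K_2\quad\text{in }\omega.$$
Since $K_2$ is harmonic for $\frac14<|x|<\frac13$, we have $f\in C_c^\infty(\omega;\mathbb R^2)$. The fields $(U\cdot\nabla)U$ and $(K_2\cdot\nabla)K_2$ are gradients of radial functions. Integration by parts therefore gives, for $\varphi\in V$,
$$(f,\varphi)-(\nabla v_*,\nabla\varphi)-b(v_*,v_*,\varphi)=\sigma(\varphi):=2\delta\int_{|x|=1/3}\varphi\cdot\frac{x^\perp}{|x|}.\tag{4.3}$$
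The functional $\sigma$ is continuous on $H^1(\omega)$ and vanishes on $V(\omega)$. On $V$ it satisfies $|\sigma(\varphi)|\le C\delta\|\nabla\varphi\|$.

Below, $C_\beta$ denotes constants that may depend on $\beta$, but not on $\delta$, $\Omega$ or $T$. We always choose $\beta$ small in terms of $\varepsilon$, and then $\delta$ small in terms of $\beta$.

**Theorem 4.2.** *Let $\varepsilon\in(0,1)$. With the choices above, $\rho<\varepsilon$, $\|h\|<\varepsilon$ and $L\|\alpha\|_\infty<4\pi+\varepsilon$. For every $\Omega\in\mathcal O_\omega$ the following hold.*

(i) *Problem (2.2) has exactly one weak solution $v_\Omega$. It satisfies $\|v_\Omega\|<\varepsilon$ and*
$$c_0\|\nabla(v_\Omega-v_*)\|^2\le\sigma(v_\Omega-v_*),\qquad\|\nabla(v_\Omega-v_*)\|\le C_\beta\delta.\tag{4.4}$$
*Moreover, $v_\Omega=v_*$ if and only if $\Omega=\omega$.*

(ii) *If $|\mathcal D\setminus\Omega|\ge\varepsilon$, then for every $u_0\in H(\Omega)$,*
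$$\|u(t)-v_\Omega\|\le e^{-c_0t}\|u_0-v_\Omega\|,\qquad2c_0\int_0^\infty\|\nabla(u-v_\Omega)\|^2dt\le\|u_0-v_\Omega\|^2.$$

*Proof.* The bounds on the data follow from Proposition 3.5 and $\|h\|\le C(\beta^3+\delta)$.

Let $v$ be any weak solution of (2.2), and put $e=v-v_*$. By (4.3),
$$a_{v_*}(e,\varphi)+b(e,e,\varphi)=\sigma(\varphi)\qquad(\varphi\in V(\Omega)).$$
The field $v_*$ satisfies (3.10), and $\sigma$ vanishes on $V(\omega)$. Proposition 4.1(i) and the choice $\varphi=e$ give (4.4). For small $\delta$, it follows that $v$ itself satisfies (3.10). Since $\|U\|^2=2\pi\int\alpha^2\le C\beta^8$, we also get
$$\|v-\beta^3K_1\|\le C\beta^4,\tag{4.5}$$
and in particular $\|v\|<\varepsilon$.

If $v+w$ is another solution, then $w$ falls under Proposition 4.1(i) and $a_v(w,w)=0$. Hence $w=0$.

By (4.3), $v_\Omega=v_*$ exactly when $\sigma$ vanishes on $V(\Omega)$, which is the case for $\Omega=\omega$. Any other admissible $\Omega$, being connected, contains a point of the circle $|x|=\frac13$. If $\psi\in C_c^\infty(\Omega)$ is nonnegative and positive at that point, then $\sigma\big(\nabla^\perp((|x|-\frac13)\psi)\big)\ne0$. This proves (i).

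Part (ii) follows from (3.2) and Proposition 4.1(ii). ∎

## 5. Long-time behaviour of state solutions

We now show that in the largest shapes the flow does not settle. Linear instability would not suffice for this, since a trajectory could leave the steady state and later return to it.

**Theorem 5.1.** *There are $r_1\in(\frac13,1)$ and $c_*>0$, depending only on $\beta$, with the following property. If $\Omega\in\mathcal O_\omega$ contains $\omega_{r_1}$, then the solution of (2.1) with $u_0=0$ satisfies*
$$c_*\le\|u(t)-v_\Omega\|_{L^2(\omega_{r_1})}\le\|u(t)-v_\Omega\|\le C\beta\qquad\text{for all }t\ge0.$$

*Proof.* Write $v=v_\Omega$ and $w=u-v$. All differential relations below hold for almost every $t$.

**1. An amplitude equation.** Define $P_2$ on $(-\infty,0]$ by
$$P_2(0)=0,\qquad P_2'=\tfrac14e^{2s}\big(\tfrac76-e^{2s}+2s\big).$$
Direct computation gives
$$-P_2''=e^{2s}\big(g-\tfrac1{12}\big),\qquad\int_{-\infty}^0e^{2s}P_2=0,\qquad\int_{-\infty}^0e^{2s}gP_2=\int_{-\infty}^0|P_2'|^2=\frac1{768}.\tag{5.1}$$
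Thus Lemma 3.6 applies. Since $\mathsf My\in X$, integration by parts gives $j:=j_{P_2}(w)=\int e^{2s}g\,\mathsf My$.

Let $\lambda=24\mu$. Functions vanishing near $s=0$ are dense in $X$, so we can choose $r_1\in(\frac13,1)$ and $Q\in X$ with
$$Q=0\ \text{ for }s\ge\log r_1,\qquad\big\|(Q-A_L+\bar\lambda P_2^\sharp)'\big\|_{L^2}\le\beta^3.$$
Define
$$\xi=24\int e^{2s}\,\mathsf Mw\,\bar Q\,ds,\qquad n=|\xi|.$$
By Lemma 3.1, $\mathsf E(kQ)\in V(\omega_{r_1})$ and $(w,\mathsf E(kQ))=\frac\pi6\operatorname{Re}(\bar k\xi)$. Hence
$$n\le C\|w\|_{L^2(\omega_{r_1})}.\tag{5.2}$$
In $L^2(I,e^{2s}ds)$ we have $A_L=g+O(1/L)$ and $Q=g-\bar\lambda P_2+O(\beta^3)$. By (3.5) and (5.1),
$$\xi=F+24j-\frac\lambda{32}F+O(\beta d+\beta^3|F|).\tag{5.3}$$
In particular,
$$|F-\xi|+\|w-G_\xi\|\le C(d+\beta n),\qquad\|w\|+[w]\le C(n+d).\tag{5.4}$$

Now test (3.2) with $\mathsf E(kQ)$ for $k=1$ and $k=i$. By (3.11) and Lemmas 3.6 and 3.4(i),
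$$\dot\xi=\lambda(F+24j)+O\big((\beta^3+d)[w]\big).$$
We insert (5.3) and (5.4), and note that
$$\lambda+\frac{\lambda^2}{32}=\Big(\frac{96}5-18\Big)\beta^2-24i\beta+O(\beta^3).$$
This gives
$$\dot\xi=\big(\tfrac65\beta^2-24i\beta\big)\xi+O\big(\beta^3n+(\beta^2+n+d)d\big).\tag{5.5}$$
The energy equality in (3.2), together with (3.11) and (5.4), also yields
$$\frac12\frac d{dt}\|w\|^2\le C\beta^2n^2-d^2.\tag{5.6}$$

**2. The upper bound.** By (4.5), $\|w(0)\|\le C\beta^3$. We work on the maximal interval starting at $0$ on which $\|w\|\le1$. There $n\le C$ and $|\dot\xi|\le C(n+d+d^2)$. Since $(w,Z_k)=(y,Z_k)$, we also have $|(w,Z_k)|\le C|k|\min(1,d)$.

Let $N=(w,Z_{\xi^2})$. By (3.2), (3.12), (5.4) and Lemma 3.4(ii),
$$\begin{aligned}\dot N&=-b(w,w,Z_{\xi^2})-a_v(w,Z_{\xi^2})+(w,Z_{2\xi\dot\xi})\\&\le-n^4+Cn^2(d+\beta n)+Cd^2\\&\le-\tfrac12n^4+C(d^2+\beta^4).\end{aligned}$$
As $|N|\le C\|w\|^3$, we can fix a small absolute constant $c_1>0$ such that $\mathcal E=\frac12\|w\|^2+c_1N$ satisfies $\frac14\|w\|^2\le\mathcal E\le\|w\|^2$ and, by (5.6),
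$$\dot{\mathcal E}\le C\beta^4-c(n^4+d^2)\le C\beta^4-c\,\mathcal E^2.$$
The last step uses $\|w\|\le\min\{1,C(n+d)\}$. It follows that $\mathcal E\le C\beta^2$. The interval is therefore $[0,\infty)$, and
$$n+\|w\|\le C\beta\qquad(t\ge0).\tag{5.7}$$

**3. The lower bound.** Let $W=n^2-\vartheta\|w\|^2$, where $\vartheta>0$ is a small absolute constant. By (4.5),
$$\xi(0)=-24\beta^3\int e^{2s}gA_1+O(\beta^4).$$
Using this and (5.4), we choose $\vartheta$ so that
$$W(0)\ge c\beta^6,\qquad\vartheta\|w\|^2\le\tfrac14(n^2+d^2).$$
From (5.5) and (5.6),
$$\tfrac12\dot W\ge\big(\tfrac65-C\beta-C\vartheta\big)\beta^2n^2+\vartheta d^2-Cn(\beta^2+n+d)d.$$
We decrease $\vartheta$ until $C\vartheta\le\frac1{10}$, and then take $\beta$ small. Young's inequality and (5.7) give
$$\tfrac12\dot W\ge\beta^2n^2+\tfrac12\vartheta d^2-C_1n^4,\tag{5.8}$$
with $C_1$ independent of $\beta$.

Consider a time at which $0<W\le\beta^2/(4C_1)$. If $C_1n^2\le\beta^2/2$, then (5.8) gives $\dot W\ge\beta^2n^2$. Otherwise $n^2\ge2W$, so $\vartheta\|w\|^2\ge n^2/2$, and hence $d\ge n$. By (5.7), the term $\frac12\vartheta d^2$ then absorbs $C_1n^4$, and again $\dot W\ge\beta^2n^2$.

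In both cases $\dot W\ge\beta^2W$. Consequently,
$$n(t)^2\ge W(t)\ge\min\Big\{W(0)e^{\beta^2t},\frac{\beta^2}{4C_1}\Big\}.\tag{5.9}$$
Together with (5.2), this proves the lower bound with $c_*=c\beta^3$. ∎

**Remark 5.2.** (i) The motion is oscillatory. By (5.7) and (5.9), $c\beta\le n\le C\beta$ for large $t$. By (5.6), long-time averages of $d^2$ are $O(\beta^4)$. Then (5.5) shows that $\xi$ winds around the origin with mean angular speed $24\beta+O(\beta^2)$.

(ii) The initial state is not fine-tuned. The same proof applies to every $u_0\in H(\Omega)$ with $\|u_0\|\le\beta^4$.

(iii) The factor $\frac45$ in $\mu$ was chosen so that $\frac34<\frac45<1/\log3$. The first inequality gives the growth in (5.5), and the second gives uniqueness.

## 6. Proof of estimates (2.6) and (2.7)

It remains to find a target that rewards sustained motion but penalizes every change of the steady state.

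**Theorem 6.1.** *For every $\varepsilon\in(0,1)$ there are $\rho\in(0,\varepsilon)$, $f\in C_c^\infty(\omega;\mathbb R^2)$ and $\eta,T_0>0$ such that (2.2) has exactly one weak solution in each $\Omega\in\mathcal O_\omega$, and the following hold for $u_0=0$.*

(i) *There is $u_D\in H^1(\omega;\mathbb R^2)$ for which $\omega$ is the unique minimizer of $J_s$ in $\mathcal O_\omega$, and*
$$J_T(\mathcal D)\le J_s^*-2\eta\qquad\text{for all }T>0,$$
$$J_T(\Omega)>J_s^*-\eta\qquad\text{if }T\ge T_0\text{ and }|\mathcal D\setminus\Omega|\ge\varepsilon.$$
*In particular, (2.6) holds.*

(ii) *There is $r_1\in(\frac13,1)$ such that (2.7) holds for the observation region $\omega_{r_1}$, the admissible class $\mathcal O_{\omega_{r_1}}$ and the target $v_{\mathcal D}|_{\omega_{r_1}}$.*

*Proof.* We take the data of Theorem 4.2, and $r_1,c_*$ from Theorem 5.1. Put $\eta=c_*^2/20$, which does not depend on $\delta$.

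(i) Since $f$ and $v_*$ vanish outside $\omega$, the functional
$$\Lambda(\varphi)=(f,\varphi)-2(\nabla v_*,\nabla\varphi)$$
is defined and continuous on $H^1(\omega;\mathbb R^2)$. By the Riesz theorem, there is $\Xi$ in this space such that
$$2(\Xi,\varphi)_{H^1(\omega)}=3\Lambda(\varphi)-\frac4{c_0}\sigma(\varphi)\qquad\text{for all }\varphi\in H^1(\omega;\mathbb R^2).$$
Set $u_D=v_*+\Xi$.

Let $u$ be a weak solution in any admissible shape, steady or not, and put $e=u-v_*$. The energy equalities for $u$ and $v_*$ give
$$\Lambda(e)=\|\nabla e\|^2+\frac12\frac d{dt}\|u\|^2.$$
Since $J_s(\omega)=\|\Xi\|^2_{H^1(\omega)}$, it follows that
$$\|u-u_D\|_{H^1(\omega)}^2-J_s(\omega)=\|e\|_{H^1(\omega)}^2-3\|\nabla e\|^2+\frac4{c_0}\sigma(e)-\frac32\frac d{dt}\|u\|^2.\tag{6.1}$$
For $u=v_\Omega$, estimate (4.4) yields
$$J_s(\Omega)-J_s(\omega)\ge\|\nabla(v_\Omega-v_*)\|^2.$$
By Theorem 4.2(i), $\omega$ is the unique minimizer of $J_s$.

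Now let $u$ start from rest. We average (6.1) over $(0,T)$, using
$$0\le\|e\|^2_{H^1(\omega)}\le2\|\nabla e\|^2,\qquad\frac4{c_0}|\sigma(e)|\le\frac12\|\nabla e\|^2+C_\beta\delta^2.$$
With $S_T(\Omega)=\frac1T\int_0^T\|\nabla e\|^2dt$, we obtain
$$-\frac72S_T(\Omega)-C_\beta\delta^2-\frac3{2T}\|u(T)\|^2\le J_T(\Omega)-J_s^*\le-\frac12S_T(\Omega)+C_\beta\delta^2.\tag{6.2}$$

For $\Omega=\mathcal D$, Theorem 5.1 and (4.4) give $\|\nabla e(t)\|\ge c_*-C_\beta\delta\ge c_*/2$ for all $t$. For small $\delta$, the right-hand side of (6.2) is then at most $-c_*^2/8+C_\beta\delta^2\le-2\eta$.

If $|\mathcal D\setminus\Omega|\ge\varepsilon$, Theorem 4.2 gives $S_T(\Omega)\le C_\beta(\delta^2+1/T)$ and $\|u(T)\|\le2$. The left-hand side of (6.2) then exceeds $-\eta$ for small $\delta$ and large $T$, uniformly in $\Omega$.

(ii) Here $J_s(\mathcal D)=0$. For $\Omega\in\mathcal O_{\omega_{r_1}}\subset\mathcal O_\omega$, Theorem 5.1 and (4.4) give
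$$\|u(t)-v_{\mathcal D}\|_{L^2(\omega_{r_1})}\ge c_*-\|v_\Omega-v_{\mathcal D}\|\ge c_*/2\qquad(t\ge0).$$
Hence $J_T(\Omega)\ge c_*^2/4\ge\eta$. ∎

The distance $\|\chi_\Omega-\chi_{\Omega'}\|_{L^1}$ between the characteristic functions of two admissible shapes is at most $|\mathcal D\setminus\omega|=8\pi/9$. The convergence of optimal shapes fails by almost this entire amount.

**Corollary 6.2.** *Take the data of Theorem 6.1(i), and let $\Omega_s=\omega$ be the stationary optimal shape. Every solution of (2.1) in $\Omega_s$ converges exponentially in $L^2$ to the steady flow. Nevertheless, if $T\ge T_0$ and $\Omega_T\in\mathcal O_\omega$ satisfies $J_T(\Omega_T)\le J_T^*+\eta$, then*
$$\|\chi_{\Omega_T}-\chi_{\Omega_s}\|_{L^1}=|\Omega_T|-|\Omega_s|>\frac{8\pi}9-\varepsilon.$$
*In particular, $\chi_{\Omega_T}$ does not converge to $\chi_{\Omega_s}$ along any sequence $T\to\infty$, even in the weak-star topology of $L^\infty$.*

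*Proof.* The first assertion is Theorem 4.2(ii). By (2.6), $J_T(\Omega_T)\le J_s^*-\eta$, so Theorem 6.1(i) gives $|\mathcal D\setminus\Omega_T|<\varepsilon$. ∎

**Remark 6.3.** The only competitors used are $\omega$ and $\mathcal D$. Theorem 6.1(i) and Corollary 6.2 therefore hold in every subclass of $\mathcal O_\omega$ containing these two annuli, such as a class with a uniform cone property for a sufficiently small cone.

Finally, we show that the example lies at the threshold for forces of the form (2.5).

**Theorem 6.4.** *Let $0<\Gamma<4\pi$. There is $\varepsilon_\Gamma>0$ such that, for every force (2.5) with*
$$\rho<\varepsilon_\Gamma,\qquad\|h\|<\varepsilon_\Gamma,\qquad\|\alpha\|_\infty\le\frac\Gamma{\log(1/\rho)},$$
*the steady flow is unique in every $\Omega\in\mathcal O_\omega$, and (2.4) holds for all $u_0\in H(\omega)$ and $u_D\in H^1(\omega;\mathbb R^2)$, with $c$ independent of $T$. For every $\Gamma>4\pi$ this statement is false, even if uniqueness is added as a hypothesis.*

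*Proof.* In the first part $\rho$ and $\alpha$ are arbitrary, and we use only Lemmas 3.1 and 3.2. Let $w\in V$ and $A=\mathsf Mw$. Put $B=|\operatorname{Im}(\bar AA')|/|A|$, with $B=0$ where $A=0$. Then $|A'|^2=(|A|')^2+B^2$ almost everywhere. The Poincaré inequality on $I$ gives
$$\int|\operatorname{Im}(\bar AA')|\le\frac L\pi\big\||A|'\big\|_{L^2}\|B\|_{L^2}\le\frac L{2\pi}\int|A'|^2.$$
With $k=\frac14(1-\Gamma/4\pi)$, the two lemmas yield, for large $L$,
$$a_{U_\alpha}(w,w)\ge\Big(1-\frac\Gamma{4\pi}-\frac{2\Gamma}L\Big)\|\nabla w\|^2\ge2k\|\nabla w\|^2.$$

Any steady solution $v=U_\alpha+e$ satisfies $a_{U_\alpha}(e,e)=(h,e)$, so $\|\nabla e\|\le\|h\|/(2k)$. If $\|h\|$ is small in terms of $k$, then (3.1) gives $a_v(w,w)\ge k\|\nabla w\|^2$ on $V$. Hence $v$ is unique.

We conclude as in [12, 10]. By (3.2), $\int_0^\infty\|u-v\|^2_{H^1(\omega)}dt$ is bounded uniformly in $\Omega$. So is $\|v-u_D\|_{H^1(\omega)}$. Expanding the square in $J_T$ and applying the Cauchy–Schwarz inequality gives
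$$|J_T(\Omega)-J_s(\Omega)|\le c\,(T^{-1}+T^{-1/2})\qquad(\Omega\in\mathcal O_\omega),$$
which implies (2.4).

For $\Gamma>4\pi$, Theorems 4.2 and 6.1 provide counterexamples with arbitrarily small $\rho$ and $\|h\|$. ∎

## 7. Conclusion

The smallness condition behind the long-time limit of Navier–Stokes shape design cannot be replaced by uniqueness of the steady flow in every admissible shape. It does not help to add that the stationary optimal shape is unique and that its flow is globally exponentially stable. In our example the limit fails because other shapes sustain a motion that the stationary equations do not detect. For slightly perturbed swirls around a small hole, the threshold for (2.4) is a Reynolds number $\sup|x||U_\alpha|$ asymptotic to $4\pi/\log(1/\rho)$.

Several questions remain. The hole is essential to our construction, so simply connected design regions are not covered. The gap of the sign (2.7) is proved only for an observation region close to $\mathcal D$. Lastly, we have shown that the motion persists and oscillates, but not that it converges to a periodic orbit.
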